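\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}

\title{The Price of Additivity between Ordinary-Label Learning\\ and Complementary-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from $N$ candidate labels out of $K$ contains ordinary-label learning ($N=1$) and complementary-label learning ($N=K-1$), and Katsura and Uchida connected the two by \emph{additive} loss functions.
At both ends every loss is additive.
In between, additivity discards the information about which labels occur together, and we ask how much training data this costs.
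For finding the Bayes classifier, we determine the worst-case cost exactly, in terms of error exponents, for every $K$ and $N$.
Its supremum is the factor $\max_{\lambda>0}(1+\lambda)(1-e^{-\lambda})/\lambda=1.2984\ldots$.
For unrestricted classifiers on a countable pattern space, the cost is also at most an absolute constant at every sample size, uniformly in $K$, $N$ and the distribution.
In contrast, for finding the second most probable class, the cost is unbounded whenever $1<N<K-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{ordinary label} names the class of a training pattern, and a \emph{complementary label} names one of the other classes \citep{ishida17,ishida19}.
Both are special cases of a set $Y$ of $N$ \emph{candidate labels}, made up of the true label and $N-1$ labels chosen at random from the remaining $K-1$.

\citet{katsura20} treated all values of $N$ in one framework.
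They observed that the one-versus-all and pairwise losses are \emph{additive}: up to constants, the loss on $Y$ is the sum of the ordinary losses on its elements.
From this property they obtained an unbiased expression for the classification risk, together with error bounds.

However, additivity is a strong restriction.
The functions of $Y$ form a space of dimension $\binom KN$, and the additive ones form a subspace of dimension $K$.
The dimensions agree for $N=1$ and $N=K-1$, so the restriction cannot be seen in either of the two classical settings.
For every other $N$ it discards information.
Suppose that we must decide between classes 1 and 2, and that $Y$ contains 1 but not 2.
This is strong evidence for class 1 if the other members of $Y$ are implausible, and weaker evidence if one of them could well be the true label.
An additive loss cannot express this interaction.
It is therefore natural to ask: \emph{how much more training data does a learner need if its loss must be additive?}

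We show that the answer is less than $30\%$ more, in the large-sample sense, provided that the goal is the Bayes classifier.
More precisely, we prove the following.
\begin{itemize}
\item For any finite set of classifiers containing the Bayes classifier, no learner has an error exponent larger than $c(K,N)$ times that of a weighted additive loss. The constant $c(K,N)$ is explicit and best possible, and its supremum is $1.2984\ldots$ (Theorems~\ref{thm:exponent} and~\ref{thm:sharp}). It is also the largest factor by which an unbiased non-additive loss can reduce the variance on the decision boundary (Theorem~\ref{thm:variance}).
\item For unrestricted classifiers on a countable pattern space, the pairwise loss is optimal up to an absolute factor in the sample size, for each distribution and each error probability $\delta\le1/16$ (Theorem~\ref{thm:finite}). This covers problems with very many classes, about which exponents say little.
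\item For the second most probable class, the cost is unbounded for every fixed $K$ and $1<N<K-1$ (Theorem~\ref{thm:second}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} recalls the model and the losses.
Section~\ref{sec:formulation} identifies what additivity discards and introduces $c(K,N)$.
Section~\ref{sec:analysis} compares additive losses with arbitrary learners.
Section~\ref{sec:numerical} gives numerical values, and Section~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Related Work}\label{sec:related}

The model with several complementary labels was also studied by \citet{cao20} and \citet{feng20a}, and a likelihood-based loss for candidate labels was analyzed by \citet{feng20b}.
These papers bound the error of particular losses from above.
Such bounds do not tell how far one loss is from the best possible learner.

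Unbiased losses for general weak labels were studied by \citet{cid12} and \citet{rooyen18}, and the latter paper also gives worst-case lower bounds.
The variance of these losses is a known concern \citep{chou20}, and \citet{bacaicoa21} proposed choosing among them on that basis.
The closest work is that of \citet{wang21}, who estimate a categorical distribution from random sets containing the true category.
They derive the asymptotic covariances of the maximum likelihood estimator and of a moment estimator, which is additive in our sense, and report similar accuracy in experiments.
To our knowledge, no uniform bound on the resulting loss of efficiency has been given.
We show that such a bound exists for the Bayes class, find its exact value, and show that none exists for the second class.

Counting rules have been compared with optimal rules in other models.
\citet{garg19} computed the large-deviation rate of approval voting, which is the rate in our Lemma~\ref{lem:walk}.
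\citet{gao16} compared the exponent of majority voting with the optimal one in crowdsourcing, and \citet{shah18} showed that counting wins is optimal up to constants for ranking from pairwise comparisons.
Efficiency in terms of exponents goes back to \citet{chernoff52}.
In form, our result resembles the theorem of \citet{hodges56} that the Wilcoxon test always has efficiency at least $0.864$ relative to the $t$-test.
The corresponding number here is $1/1.2984\ldots=0.770\ldots$.

\section{Background}\label{sec:background}

This section recalls the setting of \citet{katsura20}.
Throughout, $K\ge3$, $1\le N\le K-1$, $I$ is the indicator function, and logarithms are natural.

\subsection{Supervised Learning from Candidate Labels}

A pattern $x\in\cX$ and its class $y\in\{1,\dots,K\}$ are drawn from a distribution $P$.
The learner receives $x$ and a set $Y$, chosen uniformly among the $N$-element sets that contain $y$.
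For $p=P(\cdot\,|\,x)$ we write $p(Y)=\sum_{y\in Y}p_y$.
Then the law of $Y$ given $x$ is
\begin{equation}\label{eq:model}
W_p(Y)=p(Y)\Big/\binom{K-1}{N-1}.
\end{equation}
We use the constants
\[
q=\frac{N-1}{K-1},\qquad \kappa=1-q,\qquad r=\frac{N-1}{K-2},\qquad \nu=\frac NK,
\]
which satisfy $q\le r\le2q$ and $q\le\nu$.
Label $y$ is a candidate with probability $\pi_y=q+\kappa p_y$.
In particular, $W_p$ determines $p$.

The risk of a classifier is $R(f)=P(f(x)\ne y)$, and $f^*$ is the Bayes classifier.
The classification error of a classifier $\hat f$ learned from $n$ independent pairs $(x_i,Y_i)$ is $\err=R(\hat f)-R(f^*)$.

\subsection{Additive Loss Functions}

A loss is \emph{additive} if it has the form
\[
\cL(f,x,Y)=\sum_{y\in Y}L(f,x,y).
\]
The two constants in the definition of \citet{katsura20} can be absorbed in $L$.
We allow $L$ to depend on $x$, so that patterns can be weighted.
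The additive form of the 0-1 loss is, up to a constant, $I(f(x)\notin Y)$.
For discriminant functions $g_1,\dots,g_K$ with $f(x)\in\arg\max_yg_y(x)$, the pairwise loss is
\begin{equation}\label{eq:pc}
\cL_{\rm PC}=\sum_{y\in Y}\sum_{y'\notin Y}\ell\bigl(g_y(x)-g_{y'}(x)\bigr)
=\sum_{y\in Y}\sum_{y'\ne y}\ell\bigl(g_y(x)-g_{y'}(x)\bigr),
\end{equation}
where $\ell$ is odd and nonincreasing with supremum $1/2$.

\section{Formulation}\label{sec:formulation}

In this section we express what additivity discards as the gap in an instance of Jensen's inequality, and we bound that gap.

\subsection{Additive Loss Functions and Label Counts}

Let $S_y(x)$ be the number of training pairs with $x_i=x$ and $y\in Y_i$.
The total of an additive loss over the training data is $\sum_x\sum_yS_y(x)L(f,x,y)$.
We call a learner \emph{count-based} if it uses the data only through these counts.
This includes any procedure that sees the data only through additive empirical risks.

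The \emph{counting rule} predicts at $x$ a label with the largest $S_y(x)$, with ties broken arbitrarily.
It minimizes the additive 0-1 loss over all classifiers.
It is also the rule given by the pairwise loss when the discriminant functions are unrestricted.
Indeed, the total of \eqref{eq:pc} at $x$ is $\sum_{y<y'}(S_y-S_{y'})\ell(g_y-g_{y'})$, with infimum $-\frac12\sum_{y<y'}|S_y-S_{y'}|$.
Any $g$ that exceeds this infimum by less than $1/2$ has $g_y>g_{y'}$ whenever $S_y>S_{y'}$.

\subsection{A Property of the Generation Probability}

Fix a pattern, with class probabilities $p$, and two labels $i\ne j$.
Let $T$ be a uniform $(N-1)$-element subset of the other $K-2$ labels, and put
\[
D_{ij}(Y)=I(i\in Y)-I(j\in Y),\qquad Z_{ij}=p(T),\qquad z_{ij}=\E Z_{ij}=r(1-p_i-p_j).
\]
The sets with $D_{ij}\ne0$ are those of the form $T\cup\{i\}$ or $T\cup\{j\}$.
Since $\binom{K-2}{N-1}/\binom{K-1}{N-1}=\kappa$, every function $\phi$ satisfies
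\begin{equation}\label{eq:pair}
\sum_{Y:\,D_{ij}(Y)=1}W_p(Y)\phi(Y)=\kappa\,\E\bigl[(p_i+Z_{ij})\,\phi(T\cup\{i\})\bigr],
\end{equation}
and likewise with $i$ and $j$ exchanged.
In particular, $D_{ij}$ equals $1$ and $-1$ with the respective probabilities
\[
a_{ij}=\kappa(p_i+z_{ij}),\qquad b_{ij}=\kappa(p_j+z_{ij}).
\]
Thus a learner that looks at the whole set compares $p_i$ with $p_j$ against the random background $Z_{ij}$.
A learner that looks only at $D_{ij}$ compares them against its mean.

To measure the difference, let $T$ be a uniform $(N-1)$-element subset of $\{1,\dots,K-2\}$, let $X_s=|T\cap\{1,\dots,s\}|$, and define
\begin{equation}\label{eq:c}
c(K,N)=\max_{0\le s\le K-2}\ (1+\E X_s)\,\E\frac1{1+X_s}.
\end{equation}
A closed form is given in Section~\ref{sec:numerical}.
We abbreviate $c=c(K,N)$.

\begin{lemma}\label{lem:jensen}
Let $Z=\sum_{k\in T}u_k$, where $0\le u_k\le u$ for all $k$ and $u>0$.
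Then, for every $t\ge u$,
\[
(t+\E Z)\,\E\frac1{t+Z}\le1+(c-1)\frac ut\le c.
\]
Moreover, $c(K,N)=1$ if and only if $N\in\{1,K-1\}$, and
\[
\sup_{K,N}c(K,N)=\max_{\lambda>0}\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}=1.2984\ldots.
\]
\end{lemma}

The condition $t\ge u$ says that no label in the background is more probable than the labels being compared.
This is the reason why the Bayes class behaves differently from the other classes.

\subsection{Variance of the Estimated Classification Risk}

Suppose that two classifiers predict $i$ and $j$ at a pattern $x$.
For any loss that is unbiased for the 0-1 loss, the difference of their losses is a function $\phi(Y)$ with
\begin{equation}\label{eq:unbiased}
\E[\phi(Y)\,|\,y]=I(y=i)-I(y=j)\quad\text{for every true class }y.
\end{equation}
The additive solution is $\phi=D_{ij}/\kappa$.
The next theorem compares it with all solutions, including those chosen with knowledge of $p$.

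\begin{theorem}\label{thm:variance}
If $p_i=p_j>0$, then
\[
\Gamma_{ij}(p):=\frac{\operatorname{Var}(D_{ij}/\kappa)}{\min_\phi\operatorname{Var}\phi}=(p_i+z_{ij})\,\E\frac1{p_i+Z_{ij}},
\]
where the minimum is over the solutions of \eqref{eq:unbiased}.
On the Bayes decision boundary, that is, over all $p$ with $p_i=p_j=\max_yp_y$, the maximum of $\Gamma_{ij}(p)$ is $c(K,N)$.
\end{theorem}

\section{Statistical Analysis}\label{sec:analysis}

This section compares additive losses with arbitrary learners, which may be randomized and need not minimize any loss.

\subsection{Notations}

A \emph{problem} consists of a distribution $P_\cX$ of patterns, a set $\cF$ of classifiers, and a \emph{profile}.
The profile is a probability vector $p_1(x)>p_2(x)\ge\dots\ge p_K(x)$ that depends measurably on $x$.
Let $\cP$ be the set of distributions $P$ with marginal $P_\cX$ such that each $P(\cdot\,|\,x)$ is a permutation of the profile and $f^*\in\cF$.
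A learner may know the problem, but it does not know which element of $\cP$ generates the data.
The lower bounds below therefore apply even to learners that know the class probabilities up to the names of the classes.
The \emph{exponent} of a learner is
\[
\liminf_{n\to\infty}\ -\frac1n\log\sup_{P\in\cP}\E[\err].
\]
For small target errors, the required sample size is inversely proportional to the exponent.

For a probability vector $p$, define
\[
h_{ij}=\kappa\Bigl(\sqrt{p_i+z_{ij}}-\sqrt{p_j+z_{ij}}\Bigr)^2,\qquad
H_{ij}=\kappa\,\E\Bigl(\sqrt{p_i+Z_{ij}}-\sqrt{p_j+Z_{ij}}\Bigr)^2.
\]
Let $p'$ be $p$ with the entries $i$ and $j$ exchanged.
By \eqref{eq:pair}, the Hellinger affinity $\sum_Y\sqrt{W_p(Y)W_{p'}(Y)}$ equals $1-H_{ij}$.
The affinity between the two laws of $D_{ij}$ equals $1-h_{ij}$.
If $p$ is sorted in decreasing order, then $a_{1k}$ is nondecreasing in $k$ and $b_{1k}$ is nonincreasing in $k$, because $0\le r\le1$.
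Hence, for $k\ge2$,
\begin{equation}\label{eq:mono}
a_{1k}\ge a_{12},\qquad b_{1k}\le b_{12},\qquad h_{1k}\ge h_{12}.
\end{equation}

\subsection{Evaluation of the Error Exponent}

We use two lemmas.
The first is standard, and the second is where Lemma~\ref{lem:jensen} enters.

\begin{lemma}\label{lem:walk}
Let $S$ be a sum of $n$ independent variables equal to $1$, $-1$ and $0$ with probabilities $a$, $b$ and $1-a-b$, where $a>b$.
Put $h=(\sqrt a-\sqrt b)^2$.
Then $\Pr[S\le0]\le(1-h)^n$.
For even $n$, we also have $\Pr[S=0]\ge(1-h)^n/(n+1)$.
\end{lemma}

\begin{lemma}\label{lem:affinity}
If $p_1>p_2\ge\dots\ge p_K$, then $1-H_{12}\ge(1-h_{12})^{c(K,N)}$.
\end{lemma}

Given a problem, let $a(x)$, $b(x)$ and $h(x)$ be $a_{12}$, $b_{12}$ and $h_{12}$ computed from the profile at $x$.
Consider the additive loss
\begin{equation}\label{eq:weighted}
w(x)\,I(f(x)\notin Y),\qquad w(x)=\frac12\log\frac{a(x)}{b(x)}\in(0,\infty],
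\end{equation}
with the convention $\infty\cdot0=0$.
The weights do not affect the minimizers if the profile is the same for all $x$, or if $\cF$ contains all classifiers.
In these cases the learner minimizes the unweighted additive 0-1 loss and needs no knowledge of the profile.

\begin{theorem}\label{thm:exponent}
Let $\cX$ be arbitrary, and let $\cF$ be a finite set of at least two classifiers, any two of which differ with positive probability.
Put
\[
v=\min_{f\ne f'\in\cF}\E\bigl[h(x)\,I(f(x)\ne f'(x))\bigr],\qquad E_{\rm add}=-\log(1-v).
\]
Any empirical minimizer of \eqref{eq:weighted} over $\cF$ satisfies $\E[\err]\le|\cF|\,e^{-nE_{\rm add}}$ for all $n\ge1$ and $P\in\cP$.
No learner has an exponent larger than $c(K,N)\,E_{\rm add}$.
\end{theorem}

The constant cannot be improved by choosing another additive loss.
Moreover, the gain can be realized without knowing the profile.
For a single pattern, the \emph{maximum likelihood rule} maximizes $\sum_i\log\hat p(Y_i)$ over all probability vectors $\hat p$ and predicts a label with the largest $\hat p_y$.

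\begin{theorem}\label{thm:sharp}
For every $K$, $N$ and $\eta>0$ there is a problem, with a single pattern and with all $K$ classifiers in $\cF$, that has the following properties.
We have $0<E_{\rm add}<\infty$, every count-based learner has exponent at most $E_{\rm add}$, and the maximum likelihood rule has exponent at least $(c(K,N)-\eta)E_{\rm add}$.
\end{theorem}

\subsection{Evaluation at Finite Sample Sizes}

The exponent depends only on the closest competitor of the Bayes class.
At a fixed confidence level and with many classes, the difficulty may instead come from the number of competitors.
A non-additive learner could then try to identify the other plausible labels and discount the sets that contain them.
The next theorem shows that no strategy gains more than a constant factor.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ such that the following holds for all $K$, $N$ and all profiles.
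Let $\cX$ be countable, let $\cF$ contain all classifiers, and let $P_\cX(x)>0$ and $0<\delta\le1/16$.
Suppose that some learner using $n$ training data satisfies
\[
\Pr[\hat f(x)\ne f^*(x)]\le\delta\quad\text{for all }P\in\cP.
\]
Then so does the counting rule using any number $n'\ge Cn$ of training data.

Consequently, $\sup_{P\in\cP}\E[P_\cX(\hat f\ne f^*)]$ for the counting rule with $Cn$ data is at most $16$ times the same quantity for any learner with $n$ data.
\end{theorem}

The proof gives $C=25000$, which we have not tried to optimize.
We do not claim that $c(K,N)$ is the correct constant here.
Since \eqref{eq:model} is linear in $p$, a cell of a fixed partition can be treated as one pattern.
The theorem thus also applies to histogram classifiers on a continuous space.

\subsection{The Second Most Probable Class}

The pairwise loss ranks all the classes.
Its guarantee for the first place does not extend to the second.
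In the next theorem, the exponent refers to the probability of a wrong answer, maximized over the permutations of the profile.

\begin{theorem}\label{thm:second}
Fix $K$ and $2\le N\le K-2$.
Consider a single pattern with profile $(1-3t,2t,t,0,\dots,0)$, and the task of naming the second most probable class.
As $t\to0$, every count-based learner has exponent $O(t^2)$.
The following rule has exponent $\Omega(t)$: discard all the sets that contain the most frequent label, and output the most frequent label in the remaining sets.
\end{theorem}

\section{Numerical Evaluation}\label{sec:numerical}

The identity $\binom sk/(k+1)=\binom{s+1}{k+1}/(s+1)$ and Vandermonde's formula turn \eqref{eq:c} into
\[
c(K,N)=\max_{0\le s\le K-2}\ \left(1+\frac{s(N-1)}{K-2}\right)\frac{K-1}{N(s+1)}\left(1-\frac{\binom{K-2-s}{N}}{\binom{K-1}{N}}\right).
\]
The least favorable distributions are close to uniform on $s+2$ classes, where $s$ attains the maximum.
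The experiments of \citet{katsura20} use $K=10$ and $K=5$.
Table~\ref{tab:c} lists the exact values for $K=10$, where additivity costs at most $15.7\%$ more data in the sense of Theorem~\ref{thm:exponent}.
For $K=5$ and $N=1,\dots,4$, the values are $1$, $10/9$, $10/9$ and $1$.

\begin{table}[h]\centering
\caption{The price of additivity for $K=10$.}\label{tab:c}
\medskip
\begin{tabular}{c|ccccccccc}\toprule
$N$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \midrule
$c(10,N)$ & $1$ & $\frac98$ & $\frac{37}{32}$ & $\frac{37}{32}$ & $\frac87$ & $\frac{143}{128}$ & $\frac{35}{32}$ & $\frac{135}{128}$ & $1$\\[3pt]
decimal & 1 & 1.125 & 1.156 & 1.156 & 1.143 & 1.117 & 1.094 & 1.055 & 1\\
$s+2$ & -- & 6 & 5 & 4 & 4 & 3 & 3 & 3 & --\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Additivity costs nothing for ordinary labels and for single complementary labels, and it has a cost at every point between them.
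For finding the Bayes classifier, this cost is at most the sharp factor $1.2984\ldots$ in the error exponent.
For unrestricted classifiers it remains bounded at finite sample sizes, however many classes there are.
For ranking the remaining classes, a non-additive method can be better by an arbitrarily large factor.

Our comparisons assume that the generation probability is \eqref{eq:model} and that the Bayes classifier belongs to $\cF$.
The best constant in Theorem~\ref{thm:finite}, and a version of that theorem for restricted sets of classifiers, remain open.

\appendix

\section{Proof of Lemma \ref{lem:jensen}}

Write $L=K-2$ and $m=N-1$, so that $r=m/L$.
By scaling we may assume $u=1$ and $t\ge1$.

We first reduce to weights in $\{0,1\}$.
For a fixed set $T$,
\[
\frac{t+\E Z}{t+Z}=r+\frac{(1-r)t+r\sum_{k\notin T}u_k}{t+\sum_{k\in T}u_k}.
\]
This is convex in each $u_k$ separately, and so is its average over $T$.
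The maximum over $[0,1]^L$ is therefore attained at a vertex.
It remains to prove
\begin{equation}\label{eq:goal}
tF_s(t)\le c-1,\qquad\text{where }F_s(t)=(t+\E X_s)\,\E\frac1{t+X_s}-1=\E\frac{\E X_s-X_s}{t+X_s}.
\end{equation}
For $t=1$ this is the definition of $c$.
If $s\in\{0,L\}$ or $m\in\{0,L\}$, then $X_s$ is constant and $F_s=0$.
We exclude these cases.

Next we derive the usual covariance identity for the hypergeometric law.
We have
\[
\E X_s-X_s=\frac1L\sum_{j\le s<k}\bigl(I(k\in T)-I(j\in T)\bigr).
\]
Let $T'$ be a uniform $(m-1)$-element subset of $\{1,\dots,L-2\}$, and let $X'_i=|T'\cap\{1,\dots,i\}|$.
For $j\le s<k$, each of the events $\{k\in T,\,j\notin T\}$ and $\{j\in T,\,k\notin T\}$ has probability $m(L-m)/(L(L-1))$.
Given the first, $X_s$ is distributed as $X'_{s-1}$, and given the second, as $1+X'_{s-1}$.
Hence, for all $t>0$ and $1\le s\le L-1$,
\begin{equation}\label{eq:cov}
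F_s(t)=\theta\,s(L-s)\,\E\frac1{(t+X'_{s-1})(t+1+X'_{s-1})},\qquad\theta=\frac{m(L-m)}{L^2(L-1)}.
\end{equation}

We now reduce $t>1$ to $t=1$, using Khinchine's representation of a decreasing density as a mixture of uniform densities.
Let $U$ be uniform on $[0,1]$, and let $V$ be independent with density $t(t-1)v(1-v)^{t-2}$ on $[0,1]$.
Then $UV$ has density $t(1-\xi)^{t-1}$ at $\xi\in[0,1]$.
So, for every integer $k\ge0$,
\[
\E\bigl[UV(1-UV)^k\bigr]=\frac t{(t+k)(t+k+1)},\qquad
\E\bigl[U(1-U)^k\bigr]=\frac1{(1+k)(2+k)}.
\]
Given $V$, keep each element of $\{1,\dots,s-1\}$ with probability $V$, independently of each other and of $(U,T')$.
Let $J$ be the number kept.
Given $U$ and $V$, the number of kept elements in $T'$ is distributed as $X'_J$.
Thus $(1-UV)^{X'_{s-1}}$ and $(1-U)^{X'_J}$ have the same conditional mean.
Applying \eqref{eq:cov} twice gives
\[
tF_s(t)=\theta s(L-s)\,\E\bigl[VU(1-U)^{X'_J}\bigr]
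=\E\left[\frac{Vs(L-s)}{(J+1)(L-J-1)}\,F_{J+1}(1)\right]
\le(c-1)\,\E\frac{Vs}{J+1}.
\]
Since $J$ is binomial given $V$, we have $\E[Vs/(J+1)\,|\,V]=1-(1-V)^s\le1$.
This proves \eqref{eq:goal}.

If $N\in\{1,K-1\}$, then every $X_s$ is constant and $c=1$.
Otherwise $c-1\ge F_1(1)=r(1-r)/2>0$.
Finally, let $\lambda=\E X_s=ms/L>0$.
For $\xi\in[0,1]$, the number $\E\xi^{X_s}$ is the $m$-th elementary symmetric mean of $s$ copies of $\xi$ and $L-s$ copies of $1$.
By Maclaurin's inequality it is at most $(1-(1-\xi)s/L)^m\le e^{-\lambda(1-\xi)}$.
Therefore
\[
\E\frac1{1+X_s}=\int_0^1\E\xi^{X_s}\,d\xi\le\frac{1-e^{-\lambda}}\lambda.
\]
For $m=s=\lfloor\sqrt{\lambda L}\rfloor$ and $L\to\infty$, the variable $X_s$ converges in law to a Poisson variable with mean $\lambda$, and equality holds in the limit.
This gives the stated supremum.
The maximizing $\lambda=1.7932\ldots$ is the positive root of $e^\lambda=1+\lambda+\lambda^2$.
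\qed

\section{Proof of Theorem \ref{thm:variance}}

Put $\psi(Y)=D_{ij}(Y)/p(Y)$, with $\psi=0$ where $D_{ij}=0$, and put $J=\kappa\,\E[1/(p_i+Z_{ij})]$.
Let $\phi$ satisfy \eqref{eq:unbiased}.
Then $\E\phi=p_i-p_j=0$, and \eqref{eq:pair} gives $\E\psi^2=2J$ and
\[
\E[\phi\psi]=\kappa\,\E\bigl[\phi(T\cup\{i\})-\phi(T\cup\{j\})\bigr]=\E[\phi\,|\,y=i]-\E[\phi\,|\,y=j]=2.
\]
By the Cauchy--Schwarz inequality $\operatorname{Var}\phi\ge2/J$, with equality for $\phi=\psi/J$.
This function satisfies \eqref{eq:unbiased}.
Indeed, its conditional mean is $1$ for $y=i$ and $-1$ for $y=j$, and it is $0$ for other $y$ by antisymmetry in $i$ and $j$.
Since $\operatorname{Var}(D_{ij}/\kappa)=2(p_i+z_{ij})/\kappa$, the formula for $\Gamma_{ij}$ follows.

If $p_i=\max_yp_y$, then Lemma~\ref{lem:jensen} with $t=u=p_i$ gives $\Gamma_{ij}(p)\le c$.
If $p$ is uniform on $s+2$ labels including $i$ and $j$, then $\Gamma_{ij}(p)$ is the $s$-th term in \eqref{eq:c}.
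\qed

\section{Proof of Lemma \ref{lem:walk}}

If $b=0$, then $\Pr[S\le0]=\Pr[S=0]=(1-a)^n$.
Otherwise, let $Q$ give the steps $1$, $-1$, $0$ the probabilities $\sqrt{ab}$, $\sqrt{ab}$, $1-a-b$, each divided by $1-h$.
Then
\[
\Pr[S=k]=(1-h)^n(a/b)^{k/2}\,Q(S=k),
\]
and summing over $k\le0$ gives the upper bound.
For even $n$, let $S'$ be the sum of the first $n/2$ steps, which takes at most $n+1$ values.
By the symmetry of $Q$ and the Cauchy--Schwarz inequality, $Q(S=0)=\sum_kQ(S'=k)^2\ge1/(n+1)$.
\qed

\section{Proof of Lemma \ref{lem:affinity}}

We omit the subscript $12$.
If $p_2=0$, then $Z=0$ and $H=h$, so assume $p_2>0$.
The Stieltjes transform of the semicircle law gives, for $u\ge0$,
\[
G(u):=\bigl(\sqrt{p_1+u}-\sqrt{p_2+u}\bigr)^2=\int_{p_2}^{p_1}\frac{\omega(t)}{t+u}\,dt,\qquad
\omega(t)=\frac2\pi\sqrt{(p_1-t)(t-p_2)}.
\]
We have $H=\kappa\,\E G(Z)$ and $h=\kappa G(z)$.
All the weights in $Z$ are at most $p_2$, so Lemma~\ref{lem:jensen} yields
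\[
\E G(Z)\le G(z)+(c-1)\,p_2\int_{p_2}^{p_1}\frac{\omega(t)}{t(t+z)}\,dt.
\]
Consider the probability density $\omega(t)/(tG(0))$.
The function $1/t$ is decreasing, with mean $-G'(0)/G(0)=1/\sqrt{p_1p_2}$.
The function $t/(t+z)$ is nondecreasing, with mean $G(z)/G(0)$.
By Chebyshev's association inequality, the last integral is at most $G(z)/\sqrt{p_1p_2}$.
Thus
\[
H\le h\Bigl(1+(c-1)\sqrt{p_2/p_1}\Bigr).
\]
Also $h\le G(0)\le(1-\sqrt{p_2/p_1})^2$, which implies $\sqrt{p_2/p_1}\le1-h$.
Therefore
\[
1-H\ge(1-h)\bigl(1-(c-1)h\bigr)\ge(1-h)^c.
\]
The last step is Bernoulli's inequality, which applies because $0\le c-1\le1$.
\qed

\section{Proof of Theorem \ref{thm:exponent}}

We first prove the upper bound.
Fix $P\in\cP$ and $f\in\cF\setminus\{f^*\}$, and let $\Xi$ be the loss \eqref{eq:weighted} of $f$ minus that of $f^*$ on one training pair.
If $f(x)$ has rank $k\ge2$ at $x$, then $\Xi=w(x)D_{1k}$, with labels indexed by rank.
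By \eqref{eq:mono},
\[
\E[e^{-\Xi}\,|\,x]=1-a_{1k}(1-e^{-w})+b_{1k}(e^w-1)\le1-a-b+2\sqrt{ab}=1-h(x).
\]
This also holds when $w(x)=\infty$, since then $p_1(x)=1$ and $f^*(x)\in Y$ almost surely.
Hence $\E e^{-\Xi}\le1-v$.
By Markov's inequality, the total loss of $f$ is at most that of $f^*$ with probability at most $(1-v)^n$.
A union bound over $f$ gives the claim, since $\err\le1$.

For the lower bound we may assume $v<1$.
Let $f,f'$ attain $v$, and let $A=\{x:f(x)\ne f'(x)\}$.
Choose $P\in\cP$ under which $f(x)$ has rank 1 everywhere and $f'(x)$ has rank 2 on $A$.
Exchanging these two labels on $A$ gives $P'\in\cP$.
Let $W,W'$ be the two laws of $(x,Y)$.
By Lemma~\ref{lem:affinity} and Jensen's inequality, their affinity is
\begin{equation}\label{eq:beta}
\beta=\E\bigl[1-H_{12}(x)I(x\in A)\bigr]\ge\E\bigl[(1-h(x)I(x\in A))^c\bigr]\ge(1-v)^c.
\end{equation}
Let $dQ=\sqrt{dW\,dW'}/\beta$ and $\lambda=\log(dW/dW')$.
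Under $Q$, the variable $\lambda$ has a finite second moment $\sigma^2$, because $\sqrt{uu'}\log^2(u/u')/(u+u')$ is bounded for $u,u'>0$.
It has mean zero, because the exchange of labels preserves $Q$ and changes the sign of $\lambda$.
Hence
\[
\int\min(dW^n,dW'^n)=\beta^n\,\E_{Q^n}\exp\Bigl(-\tfrac12\Bigl|\sum_{i=1}^n\lambda_i\Bigr|\Bigr)\ge\beta^ne^{-\sigma\sqrt n/2}.
\]
For any classifier, in $\cF$ or not, the errors $\err$ under $P$ and $P'$ sum to at least $\epsilon=\E[(p_1(x)-p_2(x))I(x\in A)]>0$.
So the two expected errors of any learner sum to at least $\epsilon(1-v)^{cn}e^{-\sigma\sqrt n/2}$.
\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

By Theorem~\ref{thm:variance} and continuity, there is a probability vector with $p^0_1=p^0_2>p^0_3\ge\dots\ge p^0_K>0$ and $\Gamma_{12}(p^0)>c-\eta/2$.
For small $\Delta>0$, take the profile
\[
p=(p^0_1+\Delta/2,\ p^0_2-\Delta/2,\ p^0_3,\dots,p^0_K).
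\]
We omit the subscript $12$ and put $J=\kappa\,\E[1/(p^0_1+Z)]$.
As $\Delta\to0$,
\begin{equation}\label{eq:local}
E_{\rm add}=-\log(1-h)=(1+o(1))\frac{\kappa\Delta^2}{4(p^0_1+z)}.
\end{equation}

Consider a count-based learner.
A count vector with $S_1=S_2$ has the same probability under $p$ as under $p$ with its first two entries exchanged.
The correct answers in the two cases differ, so the two error probabilities sum to at least $\Pr[S_1=S_2]$.
By Lemma~\ref{lem:walk}, the exponent is at most $E_{\rm add}$.

Now consider the maximum likelihood rule.
By symmetry we may assume that the true vector is $p$.
Let $\Pi$ be the set of distributions $Q$ on candidate sets for which some maximizer $\hat p$ of $\sum_YQ(Y)\log\hat p(Y)$ has $\hat p_k\ge\hat p_1$ for some $k\ne1$.
The rule errs only if the empirical distribution lies in $\Pi$.
By Sanov's bound \citep[Theorem~11.4.1]{cover06}, this has probability at most $(n+1)^{\binom KN}\exp(-n\inf_{Q\in\Pi}\KL(Q\|W_p))$.
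In view of \eqref{eq:local} and the formula for $\Gamma_{12}$, it suffices to show
\begin{equation}\label{eq:sanov}
\inf_{Q\in\Pi}\KL(Q\|W_p)\ge(1-o(1))\,\Delta^2J/4.
\end{equation}

Take a sequence $\Delta\to0$ and $Q\in\Pi$ depending on $\Delta$, with a maximizer $\hat p$ as in the definition of $\Pi$.
We need only consider sequences with $\KL(Q\|W_p)\to0$.
Then $\KL(Q\|W_{\hat p})\le\KL(Q\|W_p)\to0$ as well.
By Pinsker's inequality, $Q$ and $W_{\hat p}$ converge to $W_{p^0}$, and hence $\hat p\to p^0$.
So eventually $\hat p$ has positive entries and $\hat p_2\ge\hat p_1$.

Let $\bar p$ be $\hat p$ with its first two entries replaced by their mean, and let $\psi(Y)=D(Y)/\bar p(Y)$.
The function $\lambda\mapsto\sum_YQ(Y)\log(\bar p(Y)+\lambda D(Y))$ is concave, and it is stationary at $\lambda=(\hat p_1-\hat p_2)/2\le0$.
Its derivative at $0$ is therefore nonpositive, that is, $\E_Q\psi\le0$.
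On the other hand, \eqref{eq:pair} and $\bar p\to p^0$ give
\[
\E_{W_p}\psi=(1+o(1))\Delta J,\qquad\E_{W_p}\psi^2=(1+o(1))\,2J.
\]
By the Cauchy--Schwarz inequality,
\[
\chi^2(Q\|W_p)\ge\frac{(\E_{W_p}\psi-\E_Q\psi)^2}{\E_{W_p}\psi^2}\ge(1-o(1))\frac{\Delta^2J}2.
\]
All the ratios $Q(Y)/W_p(Y)$ tend to $1$, so $\KL(Q\|W_p)=(1+o(1))\chi^2(Q\|W_p)/2$.
This proves \eqref{eq:sanov}.
\qed

\section{Proof of Theorem \ref{thm:finite}}

We first symmetrize the learner.
At each pattern we apply an independent uniform permutation to the labels, run the learner, and undo the permutation.
This replaces each error probability by an average over $\cP$.
At $x$, the new learner outputs the label of rank $j$ with a probability $\alpha_j$ that does not depend on how ranks are assigned to labels, and $\alpha_1\ge1-\delta$.

The second assertion of the theorem follows from the first.
Let $\delta_x$ be the error probability at $x$ of an arbitrary learner after symmetrization.
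The counting rule errs at $x$ with probability at most $\delta_x$ if $\delta_x\le1/16$, and hence with probability at most $16\delta_x$ in every case.
It remains to average over $x$.

For the first assertion, put $\mu=P_\cX(x)$ and index the labels at $x$ by rank.
For $k\ge2$ let
\[
h_k=h_{1k},\qquad\rho_k=\frac{p_1+q}{p_k+q}\in(1,\infty],\qquad d_k=\kappa(p_1-p_k)\log\rho_k.
\]
Note that $d_k$ is nondecreasing in $k$.
Steps 1--4 show that the success of the learner forces
\begin{align}
(1-\mu h_2)^{8n}&\le\delta,\label{eq:A}\\
n\mu d_k&\ge\tfrac1{256}\log k\qquad\text{for }4096\le k\le K.\label{eq:B}
\end{align}
Step 5 shows that these conditions suffice for the counting rule.

\paragraph{Step 1: the closest competitor.}
Exchange labels 1 and 2 at $x$.
As in \eqref{eq:beta}, the affinity between the two laws of one training pair is at least $(1-\mu h_2)^c\ge(1-\mu h_2)^2$.
The learner outputs label 1 with probability $\alpha_1$ before the exchange and $\alpha_2\le\delta$ after it.
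Since processing the data cannot decrease the affinity,
\[
(1-\mu h_2)^{2n}\le\sqrt{\alpha_1\alpha_2}+\sqrt{(1-\alpha_1)(1-\alpha_2)}\le2\sqrt\delta\le\delta^{1/4}.
\]
This is \eqref{eq:A}.
Since $h_2\le\kappa p_1$, Bernoulli's inequality also gives $8n\mu p_1\ge1-\delta$, so
\begin{equation}\label{eq:np}
n\mu p_1\ge1/9.
\end{equation}

\paragraph{Step 2: competitors of small rank.}
We show that
\begin{equation}\label{eq:B1}
n\mu d_k\ge\tfrac14\log k\qquad\text{for }2\le k\le1/(2p_1).
\end{equation}
Choose $j\in\{2,\dots,k\}$ with $\alpha_j\le\delta/(k-1)$, and exchange labels 1 and $j$ at $x$.
By \eqref{eq:pair}, the Kullback--Leibler divergence for one training pair is
\[
\mu\kappa(p_1-p_j)\,\E\log\frac{p_1+Z_{1j}}{p_j+Z_{1j}}=\mu\kappa(p_1-p_j)\int_{p_j}^{p_1}\E\frac1{s+Z_{1j}}\,ds.
\]
Let $Z'\le Z_{1j}$ be the contribution of the labels of rank greater than $j$.
These labels have total mass at least $1-jp_1\ge1/2$, and each has mass at most $p_j$.
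So $p_j>0$ and $\E Z'\ge q/2$.
For $s\ge p_j$, Lemma~\ref{lem:jensen} gives
\[
\E\frac1{s+Z_{1j}}\le\E\frac1{s+Z'}\le\frac c{s+q/2}\le\frac3{s+q}.
\]
The divergence is thus at most $3\mu d_j\le3\mu d_k$.
Applying the data processing inequality to the event that the learner outputs label 1, we obtain
\[
3n\mu d_k\ge\alpha_1\log\frac1{\alpha_j}-\log2\ge\tfrac{15}{16}\log(8k)-\log2\ge\tfrac{15}{16}\log k.
\]
This implies \eqref{eq:B1}.

\paragraph{Step 3: very many competitors.}
We show that
\begin{equation}\label{eq:B2}
n\mu\kappa p_1\log(1+p_1/\nu)\ge\tfrac1{32}\log K\qquad\text{if }K\ge\max\{4096,(2/p_1)^4\}.
\end{equation}
An exchange of two labels treats all the other labels as known, which is too generous here.
We keep them hidden and use a truncated second moment, as is done for planted problems \citep[e.g.,][]{banks16}.

Let the label of rank $j$ at $x$ be $\sigma(j)$, where $\sigma$ is a uniform permutation, and fix the distributions at the other patterns.
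Let $m$ be the number of training pairs with pattern $x$.
Let $\zeta=(\zeta_1,\dots,\zeta_m)$ be the ranks of their true labels, and let $n_j$ be the number of $\zeta_i$ equal to $j$.

We first show that $\Pr[n_1=\max_jn_j]\ge1-\delta$, by the exchange argument of \citet{bahadur52}.
An observer who sees the true labels can generate the candidate sets and run the learner, and so can guess $\sigma(1)$ with probability at least $1-\delta$.
For this observer, some most frequent true label has the largest posterior probability of being $\sigma(1)$.
Indeed, if two labels occur $u\ge u'$ times, then $p_1^up_j^{u'}\ge p_1^{u'}p_j^u$ for every $j$.
Thus an optimal guess is a most frequent label, and this guess is correct only if $n_1=\max_jn_j$.

Put $t=8n\mu p_1$, and let $G$ be the event that $\max_jn_j\le t$ and $m\le t/p_1$.
Markov's inequality, applied to $n_1$ and to $m$, gives $\Pr[G]\ge3/4-\delta$.
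Hence
\begin{equation}\label{eq:success}
\Pr\bigl[\hat f(x)=\sigma(1)\text{ and }G\bigr]\ge3/4-2\delta\ge5/8.
\end{equation}

Condition on all the training patterns, on the candidate sets at patterns other than $x$, and on the randomness of the learner.
Then $\hat f(x)$ is a function of the $m$ sets $Y_1,\dots,Y_m$ observed at $x$.
Let $\E_0$ denote expectation when these are independent uniform $N$-element sets.
Relative to this law, their density given $\sigma$ and $\zeta$ is $\Lambda_{\sigma,\zeta}=\prod_i(I(\sigma(\zeta_i)\in Y_i)/\nu)$.
Define
\[
M_y=\E_{\sigma,\zeta}\bigl[I(G)\,I(\sigma(1)=y)\,\Lambda_{\sigma,\zeta}\bigr].
\]
The conditional probability of the event in \eqref{eq:success} is $\E_0M_{\hat f(x)}\le(\E_0\sum_yM_y^2)^{1/2}$.

Expand $M_y^2$ using an independent copy $(\sigma',\zeta')$, and drop the indicator of $G$ for this copy.
A uniform set contains a given label with probability $\nu$, and two given distinct labels with probability $\nu q$.
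With $\omega=(\sigma')^{-1}\sigma$, it follows that
\[
\E_{\zeta'}\E_0[\Lambda_{\sigma,\zeta}\Lambda_{\sigma',\zeta'}]=\prod_{j=1}^K\Bigl(\frac{q+\kappa p_{\omega(j)}}\nu\Bigr)^{n_j}\le\prod_{j=1}^K\Bigl(1+\frac{\kappa p_{\omega(j)}}\nu\Bigr)^{n_j}.
\]
The sum over $y$ imposes $\omega(1)=1$, an event of probability $1/K$.
Given this event, $(p_{\omega(j)})_{j\ge2}$ is a uniform permutation of fixed numbers.
Such a vector is negatively associated \citep{joag83}.
In particular, for nonnegative nondecreasing functions of its individual coordinates, the mean of the product is at most the product of the means.

Put $A=(1+\kappa p_1/\nu)^t$.
On $G$, the factor with $j=1$ is at most $A$.
For the other factors, convexity in $p_k$ and then in the exponent gives
\[
\Bigl(1+\frac{\kappa p_k}\nu\Bigr)^{n_j}\le1+\frac{p_k}{p_1}\cdot\frac{n_j}t\,(A-1).
\]
Averaging over $k\ge2$ and using $\sum_jn_j\le t/p_1$ on $G$, we obtain
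\[
\E_0\sum_yM_y^2\le\frac AK\,\E_\zeta\Biggl[I(G)\prod_{j\ge2}\Bigl(1+\frac{n_jA}{(K-1)p_1t}\Bigr)\Biggr]\le\frac AK\exp\Bigl(\frac A{(K-1)p_1^2}\Bigr).
\]
Suppose that $A\le\sqrt K$.
Since $p_1^{-2}\le\sqrt K/4$, the right side is at most $2/\sqrt K\le1/32$, whatever we conditioned on.
This contradicts \eqref{eq:success}.
Therefore $8n\mu p_1\log(1+\kappa p_1/\nu)>\frac12\log K$.

To obtain \eqref{eq:B2}, it remains to check that $\log(1+\kappa u)\le2\kappa\log(1+u)$ for $u=p_1/\nu$.
This is clear if $\kappa\ge1/2$.
Otherwise $\nu\ge q>1/2$, so $u<2$, and $\log(1+\kappa u)\le\kappa u\le2\kappa\log(1+u)$.

\paragraph{Step 4: proof of \eqref{eq:B}.}
Let $4096\le k\le K$.
Suppose first that $k<(2/p_1)^4$.
Then $p_1<1/4$, so $k'=\lfloor1/(2p_1)\rfloor\ge2$.
If $k\le k'$, then \eqref{eq:B1} applies directly.
Otherwise we use $2/p_1<4(k'+1)\le(k')^4$, which gives $k<(k')^{16}$.
Then $n\mu d_k\ge n\mu d_{k'}\ge\frac1{64}\log k$.

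Suppose next that $k\ge(2/p_1)^4$.
Then $p_k\le1/k\le p_1/2$, and hence
\[
d_k\ge\frac{\kappa p_1}2\log\Bigl(1+\frac{p_1}{2(p_k+q)}\Bigr).
\]
If $p_k\le\nu$, then $p_k+q\le2\nu$, and concavity gives $d_k\ge\frac18\kappa p_1\log(1+p_1/\nu)$.
In this case \eqref{eq:B} follows from \eqref{eq:B2}.
If $p_k>\nu$, then $q<1/k$, so $\kappa\ge1/2$ and $p_k+q\le2/k$.
Since $p_1\ge2k^{-1/4}$, we get $d_k\ge\frac14p_1\log(kp_1/4)\ge\frac18p_1\log k$.
In this case \eqref{eq:B} follows from \eqref{eq:np}.

\paragraph{Step 5: the counting rule.}
Let $C=25000$, and let $S_k$ be the counts at $x$ from $n'\ge Cn$ training pairs.
The rule errs only if $S_k\ge S_1$ for some $k\ge2$.
By Lemma~\ref{lem:walk}, $\Pr[S_k\ge S_1]\le(1-\mu h_k)^{n'}$.
We divide the competitors into three groups.

(a) The labels with $k\le\delta^{-3}$ contribute at most $\delta^{-3}\delta^{C/8}\le\delta^3$, by \eqref{eq:mono} and \eqref{eq:A}.
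All the other labels have $k>4096$, so \eqref{eq:B} applies to them.

(b) Let $k>\delta^{-3}$ and $\rho_k\le120$.
The inequality $\log\rho\le(1-1/\rho)(1+\log\rho)$ for $\rho\ge1$ and the bound $z_{1k}\le2q$ give, respectively,
\[
d_k\le\frac{6\kappa(p_1-p_k)^2}{p_1+q},\qquad h_k\ge\frac{\kappa(p_1-p_k)^2}{8(p_1+q)}.
\]
So $\Pr[S_k\ge S_1]\le\exp(-n'\mu d_k/48)\le k^{-2}$, because $C\ge2\cdot48\cdot256$.

(c) Let $k>\delta^{-3}$ and $\rho_k>120$.
We compare $S_k$ and $S_1$ with $\tau=n'\mu\pi_1/2$.
We have $\pi_k\le p_k+q$ and $\pi_1\ge\max\{p_1,q\}$, so $\pi_k/\pi_1\le2/\rho_k$.
The binomial Chernoff bound and $4e<\sqrt{120}$ give
\[
\Pr[S_k\ge\tau]\le(2e\pi_k/\pi_1)^\tau\le\rho_k^{-\tau/2}\le\exp(-n'\mu d_k/4)\le k^{-2}.
\]
For $S_1$, put $u=\mu\pi_1\ge\mu h_2$.
The binary divergence satisfies
\[
\KL(u/2\,\|\,u)=\int_{u/2}^u\frac{s-u/2}{s(1-s)}\,ds\ge\frac13\int_{3u/4}^u\frac{ds}{1-s}\ge\frac1{12}\log\frac1{1-u}.
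\]
Hence $\Pr[S_1<\tau]\le(1-\mu h_2)^{n'/12}\le\delta^{C/96}\le\delta^3$, by the Chernoff bound and \eqref{eq:A}.

Altogether, the error probability is at most $2\delta^3+\sum_{k>\delta^{-3}}k^{-2}\le4\delta^3\le\delta$.
\qed

\section{Proof of Theorem \ref{thm:second}}

Index the labels by rank.
For a count-based learner, we repeat the argument of Appendix~\ref{app:sharp} with labels 2 and 3.
It shows that the exponent is at most $-\log(1-h_{23})$.
Since $N\ge2$, we have $r>0$, and
\[
h_{23}\le\frac{\kappa t^2}{4z_{23}}=\frac{\kappa t^2}{4r(1-3t)}=O(t^2).
\]

Now consider the rule in the statement.
By Lemma~\ref{lem:walk} and \eqref{eq:mono}, label 1 fails to be the unique most frequent label with probability at most $K(1-h_{12})^n$.
Here $h_{12}\to\kappa>0$ as $t\to0$.
Outside this event, the rule errs only if, for some $k\ge3$,
\[
\sum_{i=1}^nI(1\notin Y_i)\,D_{2k}(Y_i)\le0.
\]
Let $a$ and $b$ be the probabilities that one term of this sum equals $1$ and $-1$.
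A set can avoid label 1 only if the true label is not 1, so $b\le a\le3t$.
By \eqref{eq:model},
\[
a-b=(p_2-p_k)\,\kappa'\ge\kappa't,\qquad\kappa'=\binom{K-3}{N-1}\Big/\binom{K-1}{N-1},
\]
and $\kappa'>0$ because $N\le K-2$.
Therefore $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4a)\ge(\kappa')^2t/12$.
Lemma~\ref{lem:walk} and a union bound over $k$ show that, for small $t$, the exponent is at least $(\kappa')^2t/12$.
\qed

\end{document}
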